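# Exact Conditions on the Memory Weights for Global Convergence of a Nonmonotone Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a nonmonotone trust region algorithm whose model is a convex combination of the local quadratic model and the previous model, the latter with weight $\mu_k$. Yu and Wang showed that the gradients $g_k$ tend to zero if the weight is capped by the radius and the last step length, and the model Hessians are uniformly positive definite. We remove both requirements and determine how much memory is admissible. The objective is bounded below and has a uniformly continuous gradient. The radius is restarted at each iteration, and rejected trials lower the weight, at an arbitrarily slow rate. With bounded model Hessians and exactly solved subproblems, $\lim\|g_k\|=0$ is guaranteed if and only if $\sup\mu_k<1$, and $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum(1-\mu_k)^2=\infty$. With one more term in the acceptance test, $\lim\|g_k\|=0$ is guaranteed if and only if $\sum(1-\mu_k)=\infty$. The criteria extend to unbounded model Hessians and to suitable inexact steps. For Lipschitz continuous gradients they come with iteration bounds of sharp order.

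**Keywords** Trust region · Memory model · Nonmonotone technique · Global convergence · Worst-case complexity

**Mathematics Subject Classifications (2020)** 65K05 · 90C30

## 1 Introduction

We are concerned with the unconstrained problem

$$\min\ f(x),\qquad x\in R^n, \tag{1}$$

where $f:R^n\to R$ is continuously differentiable.

At an iterate $x_k$, a traditional trust region method [1] minimizes over a ball the local model

$$m_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle, \tag{2}$$

where $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $H_k$ is symmetric. To make the iteration less dependent on local features of $f$, Gould, Lucidi, Roma and Toint [2] proposed, in a line search setting, the memory model

$$m_k^M(x)=(1-\mu_k)m_k(x)+\mu_k m_{k-1}^M(x),\qquad \mu_k\in[0,1),\quad \mu_0=0. \tag{3}$$

A trust region version is analyzed in [1]. We write $g_k^M$ and $H_k^M$ for the gradient and Hessian of $m_k^M$ at $x_k$.

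The work closest to ours is that of Yu and Wang [3]. They combined (3) with Toint's trust region form [4] of the nonmonotone technique of Grippo, Lampariello and Lucidi [5], and took

$$\mu_k=\min\{\bar\mu,\ \|x_k-x_{k-1}\|,\ \Delta_k\},\qquad \bar\mu<1, \tag{4}$$

where $\Delta_k$ is the radius. With uniformly bounded model gradients and Hessians, they obtained $g_k^M\to0$ [3, Theorem 2]. They obtained $g_k\to0$ when, in addition, the matrices $H_k^M$ are uniformly positive definite [3, Theorem 3]. Positive definiteness forces the steps to zero, so that $\mu_k\to0$ by (4). Thus convergence is proved by showing that the memory disappears.

The usual theory of inexact gradients does not cover memory that persists. It requires an error $\|g_k^M-g_k\|$ of order $\Delta_k$, or at most $\xi\|g_k^M\|$ with $\xi<1$ [1, 6]. However, after a step to an interior minimizer of the model we have $g_k^M=(1-\mu_k)g_k$. The relative error is then $\mu_k/(1-\mu_k)$, whatever the radius.

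Two other lines of research are related. For memoryless methods whose model Hessians have a nondecreasing bound $M_k$, the condition $\sum1/M_k=\infty$ gives $\liminf\|g_k\|=0$. This theory goes back to Powell [7] and Toint [8]; see [9, 10] for recent complexity and convergence results. Averages of past derivatives also occur in methods with momentum. There the coefficients are, for example, selected to make the direction gradient related [11], or the step size is sufficiently small [12], or the radii and weights follow prescribed schedules [13]. We know of no earlier result that identifies the admissible weights in (3) when the radius is controlled by a ratio test.

This paper gives such a result. Put $\alpha_k=1-\mu_k$. Let $f$ be bounded below with a uniformly continuous gradient, and let $M_k\ge1$ be a nondecreasing bound on the memory Hessians. As in [3], the radius is restarted at each iteration and rejected trials lower the weight, but here they may do so arbitrarily slowly. Each condition in the following table is necessary and sufficient for its conclusion to hold on all such problems (Theorem 6).

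| Acceptance test | Steps | Conclusion | Condition |
|---|---|---|---|
| that of [3] | exact, or satisfying (9) and (10) | $\lim\lVert g_k\rVert=0$ | $\inf\alpha_k^2/M_k>0$ |
| that of [3] | exact, or satisfying (9) and (10) | $\liminf\lVert g_k\rVert=0$ | $\sum\alpha_k^2/M_k=\infty$ |
| strengthened | Cauchy decrease (9) | $\lim\lVert g_k\rVert=0$ | $\sum\alpha_k/M_k=\infty$ |

The first row frees [3, Theorem 3] from positive definiteness and from the caps in (4). The last row admits $\mu_k=k/(k+1)$ when the Hessians are bounded, a choice for which (3) weights all past models equally.

If $\nabla f$ is Lipschitz continuous, then in the setting of the first two rows we prove

$$\sum_{k}\frac{\alpha_k^2\|g_k\|^2}{M_k}<\infty. \tag{5}$$

Conversely, every positive sequence that satisfies (5) and is bounded by half the initial radius occurs as a sequence of gradient norms.

Adding a momentum term to $f$ to obtain a decreasing quantity is a familiar device; see, for example, [12]. The new ingredient is the term that we use. It measures the distance from the remembered gradient to a truncated cone of acceptable model gradients, rather than to $g_k$ itself. Averaging reduces this distance, and any increase caused by a step is paid for by the predicted reduction of that step.

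Section 2 states the algorithm and Section 3 proves its convergence. Section 4 gives the examples that establish necessity, and Section 5 concludes.

## 2 Algorithm

Norms are Euclidean, and a quotient with denominator $\|B\|=0$ is read as $+\infty$.

An iteration consists of one or more trials. A trial with weight $\mu$ uses the model $(1-\mu)m_k+\mu m_{k-1}^M$, whose gradient and Hessian at $x_k$ are

$$p=(1-\mu)g_k+\mu r_k,\qquad B=(1-\mu)H_k+\mu H_{k-1}^M. \tag{6}$$

Here $r_k=\nabla m_{k-1}^M(x_k)$ is the remembered gradient. The model of the accepted trial is stored as $m_k^M$. If $d_k$ is the accepted step, then

$$r_0=0,\qquad r_{k+1}=g_k^M+H_k^Md_k. \tag{7}$$

A trial step is a feasible point $d$ of the subproblem

$$\min\ q(d)=\langle p,d\rangle+\tfrac12\langle d,Bd\rangle\quad\text{s.t.}\quad\|d\|\le\Delta. \tag{8}$$

Its predicted reduction is $Pred=-q(d)$. For a constant $\sigma\in(0,\frac12]$ we consider the conditions

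$$Pred\ge\sigma\|p\|\min\Big\{\Delta,\frac{\|p\|}{\|B\|}\Big\}, \tag{9}$$

$$Pred\ge\sigma\|p+Bd\|\min\Big\{\|d\|,\frac{\|p+Bd\|}{\|B\|}\Big\}. \tag{10}$$

The first is the usual Cauchy decrease. The second is its counterpart for the model gradient at the end of the step, which is the vector passed to the next iteration.

**Lemma 1** *A global solution of (8) satisfies (9) and (10) with $\sigma=\frac12$.*

*Proof* The Cauchy step satisfies (9) with $\sigma=\frac12$ [1, Theorem 6.3.1], hence so does a global solution $d$. By the optimality conditions [1, Section 7.2], there is $\lambda\ge0$ such that $(B+\lambda I)d=-p$ and $B+\lambda I$ is positive semidefinite. Thus $p+Bd=-\lambda d$ and

$$Pred=\tfrac12\langle d,(B+\lambda I)d\rangle+\tfrac12\lambda\|d\|^2\ge\tfrac12\|p+Bd\|\,\|d\|.\qquad\square$$

Exact solutions are not needed. If (9) holds and $\|p+Bd\|\le c\|p\|$ with $c\ge1$, then both conditions hold with $\sigma/c^2$ in place of $\sigma$. This covers all steps satisfying (9) when the eigenvalues of $B$ lie in a fixed interval $[\kappa,M]$ with $\kappa>0$, because then $\|d\|\le2\|p\|/\kappa$.

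The acceptance test has a parameter $\nu\in[0,\sigma]$. Define

$$P=\max\{Pred,\ \nu\|g_k\|\,\|d\|\}, \tag{11}$$

and let $P_i$ be the value of $P$ accepted at iteration $i$. For any reference index $l\in\{0,\dots,k\}$, which may change between trials, put

$$\rho_1=\frac{f_l-f(x_k+d)}{\sum_{i=l}^{k-1}P_i+P},\qquad \rho_2=\frac{f_k-f(x_k+d)}{P},\qquad\rho=\max\{\rho_1,\rho_2\}. \tag{12}$$

When $\nu=0$ and $f_l$ is the largest of some recent function values, this is the test of [3, 4]. We call the test with $\nu>0$ the strengthened test. Its extra term is modelled on the strong descent condition of Absil, Mahony and Andrews [14].

**Algorithm 2.1**

**Step 0:** Choose $x_0$, $\eta\in(0,1)$, $\sigma\in(0,\frac12]$, $\nu\in[0,\sigma]$ and $\Delta_{\min}>0$. Set $r_0=0$, $H^M_{-1}=0$, $k=0$.

**Step 1:** Stop if $g_k=0$.

**Step 2:** Choose a symmetric $H_k$ and a weight $\mu_k\in[0,1)$, with $\mu_0=0$. Set $\Delta=\Delta_{\min}$ and $\mu=\mu_k$.

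**Step 3:** Form $p$ and $B$ by (6). If $p=0$, replace $p$ by $g_k$. Optionally, replace $B$ by another symmetric matrix.

**Step 4:** Find $d$ with $\|d\|\le\Delta$ that satisfies (9), and also (10) if $\nu=0$. Compute $\rho$.

**Step 5:** If $\rho<\eta$, halve $\Delta$, choose a new $\mu\in[0,\mu_k]$ and return to Step 3.

**Step 6:** Store $p,B,d,\Delta,Pred,P$ as $g_k^M,H_k^M,d_k,\Delta_k,Pred_k,P_k$. Set $x_{k+1}=x_k+d_k$, compute $r_{k+1}$ by (7), increase $k$ by one and return to Step 1.

Steps 3–5 form the interior cycle. We require only that the weights chosen in Step 5 would tend to zero if this cycle never ended. The rate is arbitrary, may depend on $k$, and enters none of our bounds.

From now on $\mu_k$ is the weight chosen in Step 2, and $\alpha_k=1-\mu_k$. The algorithm of [3] is the case with $\nu=0$, exact solutions of (8), and the weight (4) evaluated at each trial radius.

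## 3 Global Convergence

We suppose that the algorithm does not stop in Step 1, and we use the following assumptions.

**A1** The balls $\{x:\|x-x_k\|\le\Delta_{\min}\}$ lie in a convex set $\Omega$ on which $\nabla f$ is uniformly continuous.

**A2** There is a nondecreasing sequence $M_k\ge1$ such that $\|B\|\le M_k$ in every trial of iteration $k$.

**A3** $f\ge f_{\rm low}$ on $\Omega$. We write $F=f_0-f_{\rm low}$.

Assumption A1 holds if the iterates are bounded. It also holds if $\nabla^2f$ is bounded on a convex set containing the trust regions; a bound on $\nabla^2 f$ is used in the proof of [3, Lemma 4]. If $B$ is never modified, A2 holds with $M_k=\max\{1,\|H_0\|,\dots,\|H_k\|\}$. No bound on the model gradients is assumed.

We begin with a standard approximation, based on McShane's formula [15].

**Lemma 2** *Under A1, for every $\zeta>0$ there are $L\ge0$ and $G:\Omega\to R^n$ such that*

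$$\|G(x)-\nabla f(x)\|\le\zeta,\qquad\|G(x)-G(y)\|\le L\|x-y\|\qquad(x,y\in\Omega). \tag{13}$$

*Proof* Let $\xi=\zeta/\sqrt n$. Choose $\omega>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le\xi$ whenever $x,y\in\Omega$ and $\|x-y\|\le\omega$. By subdividing the segment $[x,y]$, we see that each component $h$ of $\nabla f$ satisfies $|h(x)-h(y)|\le\xi+\xi\|x-y\|/\omega$ on $\Omega$. Hence

$$\tilde h(x)=\inf_{y\in\Omega}\{h(y)+\xi\|x-y\|/\omega\}$$

lies between $h(x)-\xi$ and $h(x)$, and it has Lipschitz constant $\xi/\omega$. Take these functions as the components of $G$, and $L=\zeta/\omega$. □

If $\nabla f$ is Lipschitz continuous on $\Omega$, then (13) also holds with $\zeta=0$ and $G=\nabla f$. Fix any $\zeta\ge0$, $L$ and $G$ satisfying (13), and set

$$\tau=\frac{\sigma(1-\eta)}{11}\le\frac1{22},\qquad\Lambda_k=L+M_k,\qquad S=\{k:\tau\|g_k\|\ge\zeta\}.$$

For $x\in\Omega$, let $R(x)=\tau\|G(x)\|+\zeta$ and

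$$K(x)=\{\theta(G(x)+R(x)v):\ 0\le\theta\le1,\ \|v\|\le1\},\qquad K_k=K(x_k). \tag{14}$$

This truncated cone is the convex hull of the origin and a closed ball, so it is compact and convex. We call a vector $p$ *aligned* at iteration $k$ if

$$p=\theta u\quad\text{with}\quad0<\theta\le1,\quad\|u-g_k\|\le4\tau\|g_k\|. \tag{15}$$

An aligned vector may be much shorter than $g_k$.

**Lemma 3** *The sets (14) have the following properties.*

(i) *For $x,y\in\Omega$ and $z\in R^n$, $\operatorname{dist}(z,K(y))\le\operatorname{dist}(z,K(x))+2L\|x-y\|$.*

(ii) *For every $k$, $g_k\in K_k$. If $k\in S$, then $K_k$ contains the ball with centre $g_k$ and radius $\tau\|g_k\|/2$.*

(iii) *If $k\in S$, every nonzero vector in $K_k$ is aligned, and $0$ is not an interior point of $K_k$.*

*Proof* The points of $K(x)$ and $K(y)$ with the same $\theta$ and $v$ are at most $(1+\tau)L\|x-y\|$ apart. This gives (i).

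By (13), $K_k$ contains the ball with centre $g_k$ and radius $\tau\|G(x_k)\|$. For $k\in S$ we have

$$(1-\tau)\|g_k\|\le\|G(x_k)\|\le(1+\tau)\|g_k\|,$$

and (ii) follows.

If $k\in S$ and $u=G(x_k)+R(x_k)v$ with $\|v\|\le1$, then

$$\|u-g_k\|\le2\zeta+\tau(1+\tau)\|g_k\|\le4\tau\|g_k\|.$$

In particular $\langle u,g_k\rangle>0$. So $K_k$ lies in a half-space whose boundary contains $0$, which proves (iii). □

**Lemma 4** *Let A1 and A2 hold and let $k\in S$. A trial of iteration $k$ is accepted if $p$ is aligned and $\Delta\le\tau\|p\|/\Lambda_k$.*

*Proof* Write $p=\theta u$ as in (15), so that $\|p\|\le\|u\|\le2\|g_k\|$. For $\|y-x_k\|\le\Delta$, (13) gives

$$\|\nabla f(y)-g_k\|\le L\Delta+2\zeta\le4\tau\|g_k\|.$$

By the mean value theorem and (15),

$$f_k-f(x_k+d)\ge-\langle g_k,d\rangle-4\tau\|g_k\|\Delta\ge-\langle u,d\rangle-8\tau\|g_k\|\Delta.$$

Since $\|B\|\Delta\le\tau\theta\|u\|$, we also have

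$$-\langle u,d\rangle=\frac{Pred+\frac12\langle d,Bd\rangle}{\theta}\ge\frac{Pred}{\theta}-\tau\|g_k\|\Delta.$$

Let $Q=\max\{Pred/\theta,\ \sigma\|g_k\|\Delta\}$, and note that $Q\ge P$. By (9), $Pred/\theta\ge\sigma\|u\|\Delta\ge(1-4\tau)\sigma\|g_k\|\Delta$, so $Pred/\theta\ge(1-4\tau)Q$. Using $\sigma\le\frac12$, we obtain

$$f_k-f(x_k+d)\ge\Big(1-4\tau-\frac{9\tau}{\sigma}\Big)Q\ge\Big(1-\frac{11\tau}{\sigma}\Big)Q=\eta Q\ge\eta P.$$

Thus $\rho_2\ge\eta$. □

It follows that the algorithm is well defined.

**Lemma 5** *Under A1 and A2, every interior cycle is finite.*

*Proof* Step 3 ensures $p\ne0$, so $P>0$ by (9) and the ratios are defined. Suppose that the cycle of iteration $k$ is infinite. Then $\Delta\to0$ and $\mu\to0$, so $p\to g_k$. Take $\zeta=\tau\|g_k\|$ in Lemma 2. Eventually $p$ is aligned and $\Delta\le\tau\|p\|/\Lambda_k$, which contradicts Lemma 4. □

The nonmonotone rule enters only through the next estimate, whose argument is that of Toint [4].

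**Lemma 6** *Under A1–A3, $\sum_{k=0}^\infty P_k\le F/\eta$.*

*Proof* Acceptance at iteration $k$ means that $f_l-f_{k+1}\ge\eta\sum_{i=l}^kP_i$ for some $l\in\{0,\dots,k\}$. Add the induction hypothesis $f_0-f_l\ge\eta\sum_{i<l}P_i$, which is trivial for $l=0$. This gives $f_0-f_{k+1}\ge\eta\sum_{i\le k}P_i$ for every $k$. □

We now turn to the memory. Define

$$E_k=\operatorname{dist}(r_k,K_k),\qquad\bar E_k=\operatorname{dist}(g_k^M,K_k),$$

so that $E_0=0$, and put

$$s_k=\frac{\tau\alpha_k\|g_k\|}{4},\qquad\delta_k=\min\Big\{\Delta_{\min},\frac{\tau s_k}{\Lambda_k}\Big\}. \tag{16}$$

The next lemma says that an iteration in $S$ either improves the memory or takes a substantial step.

**Lemma 7** *Under A1 and A2, $\bar E_k\le E_k$ for every $k$. If $k\in S$, at least one of the following holds:*

(a) $E_k-\bar E_k\ge s_k$;

(b) $Pred_k\ge\sigma s_k\delta_k/2$ *and* $\|d_k\|\ge\sigma\delta_k/3$.

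*Proof* Every trial gradient of iteration $k$ has the form $p=ag_k+(1-a)r_k$ with $a\in[\alpha_k,1]$. The replacement in Step 3 corresponds to $a=1$. Let $y$ be the point of $K_k$ nearest to $r_k$, and let $z=ag_k+(1-a)y$. Then $z\in K_k$ and $\|p-z\|\le E_k$, which proves $\bar E_k\le E_k$.

Let $k\in S$. By convexity and Lemma 3(ii), $K_k$ contains the ball with centre $z$ and radius $a\tau\|g_k\|/2\ge2s_k$.

*Case 1: $E_k>s_k$.* For the accepted trial we get $\bar E_k\le\max\{E_k-2s_k,0\}$. Hence $E_k-\bar E_k\ge\min\{2s_k,E_k\}\ge s_k$, and (a) holds.

*Case 2: $E_k\le s_k$.* In every trial, $K_k$ contains the ball with centre $p$ and radius $s_k$. By Lemma 3(iii), $\|p\|\ge s_k$ and $p$ is aligned. By Lemma 4, no trial with $\Delta\le\tau s_k/\Lambda_k$ is rejected. Therefore $\Delta_k\ge\delta_k/2$, and

$$w:=\min\{\Delta_k,\|g_k^M\|/M_k\}\ge\delta_k/2.$$

Condition (9) gives $Pred_k\ge\sigma\|g_k^M\|w\ge\sigma s_k\delta_k/2$. The bound on $\|d_k\|$ is clear if $\|d_k\|\ge w$. Otherwise

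$$\sigma\|g_k^M\|w\le Pred_k\le\|g_k^M\|\|d_k\|+\tfrac12M_k\|d_k\|^2\le\tfrac32\|g_k^M\|\|d_k\|,$$

so $\|d_k\|\ge2\sigma w/3\ge\sigma\delta_k/3$. Thus (b) holds. □

It remains to bound the damage that a step can do to the memory.

**Lemma 8** *Under A1 and A2,*

$$E_{k+1}\le\bar E_k+2\Lambda_k\|d_k\|. \tag{17}$$

*If $d_k$ satisfies (10), then also*

$$E_{k+1}^2\le\bar E_k^2+\frac{4\Lambda_k}{\sigma}Pred_k. \tag{18}$$

*Proof* By (7), $\|r_{k+1}-g_k^M\|\le M_k\|d_k\|$. Together with Lemma 3(i), this gives (17).

For (18) we may assume $E_{k+1}>\bar E_k$. Since $0\in K_{k+1}$, we have $E_{k+1}\le\|r_{k+1}\|$. Hence

$$\begin{aligned}E_{k+1}^2-\bar E_k^2&\le\min\{2E_{k+1}(E_{k+1}-\bar E_k),\ E_{k+1}^2\}\\&\le\min\{4\Lambda_k\|r_{k+1}\|\|d_k\|,\ \|r_{k+1}\|^2\}\\&\le4\Lambda_k\|r_{k+1}\|\min\{\|d_k\|,\|r_{k+1}\|/M_k\}.\end{aligned}$$

By (7) and (10), the last expression is at most $4\Lambda_kPred_k/\sigma$. □

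For $\varepsilon>0$, let $L_\varepsilon$ be a constant for which (13) holds with $\zeta=\tau\varepsilon$. If $\nabla f$ has a Lipschitz constant on $\Omega$, it serves as $L_\varepsilon$ for every $\varepsilon$. We can now prove the main estimate.

**Theorem 1** *Let A1–A3 hold, let $\nu=0$, and put $C_1=96/(\sigma\eta\tau^3)$. For any weights $\mu_k\in[0,1)$ and any $\varepsilon\in(0,\Delta_{\min}]$,*

$$\sum_{k:\ \|g_k\|\ge\varepsilon}\frac{\alpha_k^2}{L_\varepsilon+M_k}\le\frac{C_1F}{\varepsilon^2}. \tag{19}$$

*Consequently, $\liminf\|g_k\|=0$ if $\sum\alpha_k^2/M_k=\infty$, and $\lim\|g_k\|=0$ if $\inf\alpha_k^2/M_k>0$. If $\nabla f$ is Lipschitz continuous on $\Omega$, then (5) holds.*

*Proof* We claim that, for $k\in S$,

$$s_k\delta_k\le T_k:=\frac{E_k^2-\bar E_k^2}{\Lambda_k}+\frac2\sigma Pred_k.$$

Both terms of $T_k$ are nonnegative for every $k$. In case (a) of Lemma 7, $E_k^2-\bar E_k^2\ge s_k^2\ge\Lambda_ks_k\delta_k$. In case (b), the second term is at least $s_k\delta_k$. This proves the claim.

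By (18) and $\Lambda_{k+1}\ge\Lambda_k$, for every $k$,

$$T_k\le\frac{E_k^2}{\Lambda_k}-\frac{E_{k+1}^2}{\Lambda_{k+1}}+\frac6\sigma Pred_k.$$

Summing, and using $E_0=0$ and Lemma 6, we find $\sum_{k\in S}s_k\delta_k\le6F/(\sigma\eta)$. By (16), this implies

$$\sum_{k\in S}\alpha_k\|g_k\|\min\Big\{\Delta_{\min},\frac{\alpha_k\|g_k\|}{\Lambda_k}\Big\}\le C_1F. \tag{20}$$

Take $\zeta=\tau\varepsilon$, so that $S=\{k:\|g_k\|\ge\varepsilon\}$. Since $\alpha_k\varepsilon/\Lambda_k\le\Delta_{\min}$, (20) gives (19).

As $L_\varepsilon+M_k\le(L_\varepsilon+1)M_k$, the sum of $\alpha_k^2/M_k$ over $S$ is finite. If the full series diverges, infinitely many indices lie outside $S$. If its terms are bounded away from zero, $S$ is finite. Since $\varepsilon$ is arbitrary, the two limit statements follow.

In the Lipschitz case take $\zeta=0$, so that $S$ contains every index. A term of (20) in which the minimum equals $\Delta_{\min}$ is at least $\Delta_{\min}^2$, so there are only finitely many such terms. The other terms equal $\alpha_k^2\|g_k\|^2/\Lambda_k$, and (5) follows. □

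In particular, both conclusions of [3] hold without positive definiteness, and for weights that need not vanish.

**Theorem 2** *Let A1–A3 hold with $M_k=M$ for all $k$. Let $\nu=0$ and $\mu_k\le\bar\mu<1$. Then*

$$\lim_{k\to\infty}\|g_k\|=\lim_{k\to\infty}\|g_k^M\|=0.$$

*If $\nabla f$ has Lipschitz constant $L$ on $\Omega$, then $\sum\|g_k\|^2<\infty$ and, for $\varepsilon\in(0,\Delta_{\min}]$,*

$$\#\{k:\|g_k\|\ge\varepsilon\}\le\frac{C_1(L+M)F}{(1-\bar\mu)^2\varepsilon^2}. \tag{21}$$

*Proof* Everything except $g_k^M\to0$ follows from Theorem 1. Since $\|r_{k+1}\|\le\|g_k^M\|+M\|d_k\|$, the argument used for (18) gives

$$\|r_{k+1}\|^2-\|g_k^M\|^2\le\min\{2M\|r_{k+1}\|\|d_k\|,\ \|r_{k+1}\|^2\}\le\frac{2M}{\sigma}Pred_k.$$

By (6),

$$\|g_{k+1}^M\|\le\|g_{k+1}\|+\bar\mu\|r_{k+1}\|\le\bar\mu\|g_k^M\|+\|g_{k+1}\|+\sqrt{2M\,Pred_k/\sigma}.$$

The last two terms tend to zero, by Theorem 1 and Lemma 6. As $\bar\mu<1$, we conclude that $g_k^M\to0$. □

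The strengthened test allows much longer memory and needs only the Cauchy decrease.

**Theorem 3** *Let A1–A3 hold, let $\nu>0$, and put $C_2=16/(\sigma\eta\nu\tau^2)$. For $\varepsilon\in(0,\Delta_{\min}]$, let $k_\varepsilon$ be the first index with $\|g_k\|<\varepsilon$, or $\infty$ if there is none. Then*

$$\sum_{k<k_\varepsilon}\frac{\alpha_k}{L_\varepsilon+M_k}\le\frac{C_2F}{\varepsilon^2}. \tag{22}$$

*If $\sum\alpha_k/M_k=\infty$, then $\lim\|g_k\|=0$.*

*Proof* Take $\zeta=\tau\varepsilon$, so that every $k<k_\varepsilon$ lies in $S$. For these $k$, Lemma 7, (17) and $2\le1/\sigma$ give

$$\delta_k\le\frac{E_k-\bar E_k}{\Lambda_k}+\frac3\sigma\|d_k\|\le\frac{E_k}{\Lambda_k}-\frac{E_{k+1}}{\Lambda_{k+1}}+\frac4\sigma\|d_k\|.$$

Moreover, $\delta_k\ge\tau^2\alpha_k\varepsilon/(4\Lambda_k)$ by (16), and $\|d_k\|\le P_k/(\nu\varepsilon)$ by (11). Summation and Lemma 6 yield (22).

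Let $\sum\alpha_k/M_k=\infty$. Then every $k_\varepsilon$ is finite. Since no $g_k$ is zero, $\liminf\|g_k\|=0$.

We finish with the classical argument of [1, Theorem 6.4.6]. Suppose that $\|g_k\|\ge2\varepsilon$ for infinitely many $k$. For each such $k$, let $k'$ be the first later index with $\|g_{k'}\|<\varepsilon$. By Lemma 6,

$$\|x_{k'}-x_k\|\le\sum_{j=k}^{k'-1}\|d_j\|\le\frac1{\nu\varepsilon}\sum_{j\ge k}P_j\to0.$$

But $\|g_{k'}-g_k\|\ge\varepsilon$, which contradicts A1. □

**Remark 1** The weight need not be lowered at all if null steps are allowed. Keep $\mu=\mu_k$ throughout iteration $k$. If the vector $p$ in (6) is not aligned, or if $\|p\|<s_k$, store the model and set $d_k=0$ and $P_k=Pred_k=0$. Neither test involves $L$ or $G$. Otherwise run the interior cycle with $\mu$ fixed; it ends by Lemma 4, applied with $\zeta=\tau\|g_k\|$.

Lemmas 6 and 8 remain true for null steps, and no null step occurs in Case 2 of Lemma 7. Hence Theorems 1–3 hold for this variant, which uses exactly the prescribed weights. If $\nabla f$ is Lipschitz continuous, Lemma 4 with $\zeta=0$ shows that its $k$th iteration needs at most $2+\log_2(\Delta_{\min}/\delta_k)$ function values.

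## 4 Worst-Case Examples

In this section we show that the conditions of Section 3 cannot be weakened. We fix weights $\mu_k\in[0,1)$ with $\mu_0=0$, and a nondecreasing sequence $M_k\ge1$. We put $t=\Delta_{\min}/2$.

The examples never modify $B$ in Step 3. As long as first trials are accepted, any desired memory Hessians $B_k$ are produced by

$$H_0=B_0,\qquad H_k=(B_k-\mu_kB_{k-1})/\alpha_k. \tag{23}$$

As in the examples of Cartis, Gould and Toint [16], we first prescribe the iterates and then interpolate.

**Lemma 9** *Let $x_k\in R^2$ have mutual distances at least $t$, and let $|f_k|\le A$ and $\|g_k\|\le A$. Then there is $f\in C^\infty(R^2)$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, such that $|f|\le cA$ and $\|\nabla^2f\|\le cA$ on $R^2$. The constant $c$ depends only on $t$.*

*Proof* Fix a smooth function $\chi$ that equals $1$ near the origin and vanishes for $\|x\|\ge t/3$. Set

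$$f(x)=\sum_k\chi(x-x_k)\big(f_k+\langle g_k,x-x_k\rangle\big).$$

The supports of the terms are disjoint and locally finite. The bounds follow from the product rule. □

The first result is the converse of (5).

**Theorem 4** *Let $\gamma_k\in(0,t]$ satisfy $\Gamma:=\sum\alpha_k^2\gamma_k^2/M_k<\infty$. There are matrices $H_k$ and a function $f\in C^\infty(R^2)$, with $|f|$ and $\|\nabla^2f\|$ at most $c(\Gamma+t)$, for which Algorithm 2.1 with $x_0=0$, $\nu=0$ and exact solutions of (8) gives*

$$\|g_k\|=\gamma_k\qquad\text{for all }k.$$

*Every first trial is accepted, and $H_k^M$ is positive definite with norm $M_k$. If $M_k=M$ for all $k$, then also $\|H_k\|=M$.*

*Proof* Define

$$h_k=\frac{\alpha_k^2\alpha_{k+1}\gamma_k^2}{2M_kt^2},\qquad\beta_k=\frac{h_kt}{\alpha_k}.$$

Then $0<h_k\le\frac12\min\{\alpha_k,\alpha_{k+1}\}$ and $\beta_k\le\gamma_k/2$. With $b_k=(\gamma_k^2-\beta_k^2)^{1/2}$, put

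$$B_k=\operatorname{diag}(M_k,h_k),\qquad g_k=(b_k,-\beta_k),\qquad d_k=-\alpha_kB_k^{-1}g_k=\Big(-\frac{\alpha_kb_k}{M_k},\,t\Big).$$

We have $\|g_k\|=\gamma_k$, $\|d_k\|\le\sqrt2\,t<\Delta_{\min}$, and

$$\pi_k:=\tfrac12\langle d_k,B_kd_k\rangle=\frac12\Big(\frac{\alpha_k^2b_k^2}{M_k}+h_kt^2\Big)\le\frac{\alpha_k^2\gamma_k^2}{M_k}.$$

Let $x_{k+1}=x_k+d_k$ and $f_k=\sum_{j\ge k}\pi_j\le\Gamma$. The second coordinate of $x_k$ is $kt$, so Lemma 9 provides $f$. Define $H_k$ by (23).

Suppose that the algorithm has reached $x_k$ by accepting first trials, and that $r_k=0$. This is true for $k=0$. The next trial has $p=\alpha_kg_k$ and $B=B_k$, so $d_k$ is the unique solution of (8). Its predicted reduction is $\pi_k=f_k-f_{k+1}$. Thus $\rho_2=1$, the trial is accepted, and $r_{k+1}=\alpha_kg_k+B_kd_k=0$. This completes the induction.

If $M_k=M$ for all $k$, then $H_k$ is diagonal with first entry $M$. For $k\ge1$ its second entry has absolute value at most $\max\{h_k,h_{k-1}\}/\alpha_k\le\frac12$. Hence $\|H_k\|=M$. □

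The second result applies to both acceptance tests.

**Theorem 5** *Let $0<\varepsilon\le\Delta_{\min}$ and $D>0$. There are numbers $H_k$ and a convex function $f$ on $R$, with $\varepsilon$-Lipschitz derivative and $f(0)-\inf f=\varepsilon(D+\frac12)$, that have the following property. For any $\nu\in[0,\sigma]$, Algorithm 2.1 with $x_0=0$ and exact solutions of (8) satisfies A2, and*

$$g_k=\varepsilon\qquad\text{whenever}\qquad\varepsilon\sum_{j<k}\alpha_j/M_j\le D.$$

*Proof* Let $f'$ equal $0$ on $(-\infty,-D-1]$ and $\varepsilon$ on $[-D,\infty)$, and let it be affine in between. As long as $\varepsilon\sum_{j\le k}\alpha_j/M_j\le D$, define $H_k$ by (23) with $B_k=M_k$. Afterwards take $H_k=M_k$, which preserves A2.

During the first phase, induction gives $r_k=0$, $d_k=-\alpha_k\varepsilon/M_k$ and $x_{k+1}\ge-D$. Indeed, this step is feasible and minimizes the model. It is accepted because its actual reduction is $\varepsilon|d_k|$, while $P=\max\{\alpha_k/2,\nu\}\,\varepsilon|d_k|$. □

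We can now state the exact criteria. Call a run of Algorithm 2.1 *admissible* if it is infinite, uses the given $\mu_k$ in Step 2, and satisfies A1–A3 with the given $M_k$.

**Theorem 6** *Fix the sequences $\mu_k$, $M_k$ and the parameters $\eta,\sigma,\nu,\Delta_{\min}$.*

(i) *For $\nu=0$, all admissible runs satisfy $\lim\|g_k\|=0$ if and only if $\inf\alpha_k^2/M_k>0$.*

(ii) *For $\nu=0$, all admissible runs satisfy $\liminf\|g_k\|=0$ if and only if $\sum\alpha_k^2/M_k=\infty$.*

(iii) *For $\nu>0$, all admissible runs satisfy $\lim\|g_k\|=0$ if and only if $\sum\alpha_k/M_k=\infty$.*

*Proof* Sufficiency is contained in Theorems 1 and 3.

If the infimum in (i) is zero, choose an infinite set $J$ with $\sum_{k\in J}\alpha_k^2/M_k<\infty$. Apply Theorem 4 with $\gamma_k=t$ on $J$ and $\gamma_k=2^{-k}t$ elsewhere. If the series in (ii) converges, apply Theorem 4 with $\gamma_k=t$ for all $k$. If the series in (iii) converges, apply Theorem 5 with $D=\varepsilon\sum\alpha_k/M_k$. □

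For instance, let $M_k$ be constant and $\mu_k=1-(k+1)^{-a}$ with $a>0$. The test of [3] guarantees $\liminf\|g_k\|=0$ exactly when $a\le\frac12$, and it never guarantees $\lim\|g_k\|=0$. The strengthened test guarantees $\lim\|g_k\|=0$ exactly when $a\le1$.

**Example 1 (The iteration bounds have sharp order).** Let $\mu_k=\bar\mu$ for $k\ge1$, let $M_k=M$, and let $\varepsilon\le\min\{1,t\}$. Put $N=\lfloor M(1-\bar\mu)^{-2}\varepsilon^{-2}\rfloor$. In Theorem 4 take $\gamma_k=\varepsilon$ for $k\le N$ and $\gamma_k=2^{N-k}\varepsilon$ afterwards. Then $\Gamma\le3$, so $F$ and $L$ are bounded in terms of $\Delta_{\min}$ alone, and $N+1$ iterates have $\|g_k\|\ge\varepsilon$. Hence (21) has the correct order in $M$, $1-\bar\mu$ and $\varepsilon$ simultaneously.

For general sequences with $\sum\alpha_k/M_k=\infty$, take $D=1/\varepsilon$ in Theorem 5. Then $F\le\frac32$, $L\le1$ and $\sum_{k<k_\varepsilon}\alpha_k/M_k>\varepsilon^{-2}$. So (22) also has the correct order for Lipschitz continuous gradients.

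**Example 2 (No acceptance test improves on Theorem 6(iii)).** Let $D=\varepsilon\sum\alpha_k/M_k<\infty$, and take $f$ and $H_k$ from Theorem 5. Consider any method that starts at $0$, uses (3) with the weights $\mu_k$, and solves (8) exactly for arbitrary radii $\Delta_k\ge0$. If $x_k\ge-D$ and $r_k\ge0$, then

$$0<g_k^M\le\alpha_k\varepsilon+r_k,\qquad r_{k+1}=g_k^M-M_k|d_k|\ge0.$$

It follows that

$$|d_k|\le\frac{\alpha_k\varepsilon}{M_k}+\frac{r_k}{M_k}-\frac{r_{k+1}}{M_{k+1}}.$$

By summation and induction, $x_k\ge-D$ and $g_k=\varepsilon$ for all $k$.

**Example 3 (Bounded iterates).** The iterates in Theorem 4 are unbounded, but the condition in Theorem 6(ii) is needed even for $f(x)=\frac12\|x\|^2$ on $R^2$. Let $\nu=0$ and $\|x_0\|=t$. Put $u_k=x_k/\|x_k\|$, and let $v_k$ be a unit vector orthogonal to $u_k$. Take $B_k=M_ku_ku_k^T$ and

$$d_k=\|x_k\|(-a_ku_k+w_kv_k),\qquad a_k=\frac{\alpha_k}{M_k},\qquad w_k=\sqrt{a_k(2-a_k-\eta\alpha_k)}.$$

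Then $\|x_{k+1}\|^2=(1-\eta\alpha_k^2/M_k)\|x_k\|^2$ and $\|d_k\|^2\le2\|x_k\|^2<\Delta_{\min}^2$. If $r_k=0$, then $p=\alpha_kx_k$ and $p+B_kd_k=0$. So $d_k$ solves (8), $r_{k+1}=0$, $Pred_k=\alpha_k^2\|x_k\|^2/(2M_k)$ and $\rho_2=\eta$.

If $\sum\alpha_k^2/M_k<\infty$, then $\|g_k\|=\|x_k\|$ has a positive limit. Here A2 holds, although the matrices $H_k$ from (23) need not be bounded by $M_k$.

**Example 4 (Condition (10) cannot be omitted when $\nu=0$).** This is so even for the weights (4) with $\bar\mu>0$. Let $e_1,e_2$ be the coordinate vectors of $R^2$, let $\mu=\min\{\bar\mu,\Delta_{\min}\}$, and put

$$H_k=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x_k=k\Delta_{\min}e_2,\qquad f_k=2^{1-k}\Delta_{\min},\qquad p_k=-2^{-k}e_2.$$

Set $g_0=p_0$. For $k\ge1$ set $r_k=p_{k-1}+\Delta_{\min}e_1$ and $g_k=(p_k-\mu r_k)/(1-\mu)$. Lemma 9 provides $f$.

By induction, (4) gives the weight $\mu$ for $k\ge1$, the trial gradient is $p_k$, and the Cauchy step is $\Delta_{\min}e_2$. This step has $\rho_2=1$ and yields the stated $r_{k+1}$. Thus, with Cauchy steps, $g_k^M\to0$, while $\|g_k\|\ge\mu\Delta_{\min}/(1-\mu)$ for all $k\ge1$.

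## 5 Conclusion

We have determined, under A1–A3, which memory weights guarantee global convergence of Algorithm 2.1. With bounded model Hessians and the original acceptance test, any weights bounded away from one give $g_k\to0$, with no convexity of the models. Weights tending to one are governed by the series $\sum(1-\mu_k)^2$. With the strengthened test the relevant series is $\sum(1-\mu_k)$, and no test can weaken this condition while keeping the prescribed weights.

The analysis uses the restart of the radius at each iteration, and the bounds (21) and (22) count outer iterations rather than rejected trials. The results are worst-case statements and do not show that memory accelerates the method. We have not treated radius rules without restart.

## References

1. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
2. Gould, N.I.M., Lucidi, S., Roma, M., Toint, Ph.L.: A linesearch algorithm with memory for unconstrained optimization. In: High Performance Algorithms and Software in Nonlinear Optimization, pp. 207–223. Kluwer (1998)
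3. Yu, Z., Wang, A.: Global convergence of a nonmonotone trust region algorithm with memory for unconstrained optimization. J. Math. Model. Algor. **10**, 109–118 (2011)
4. Toint, Ph.L.: Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. Math. Program. **77**, 69–94 (1997)
5. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
6. Carter, R.G.: On the global convergence of trust region algorithms using inexact gradient information. SIAM J. Numer. Anal. **28**, 251–265 (1991)
7. Powell, M.J.D.: On the global convergence of trust region algorithms for unconstrained minimization. Math. Program. **29**, 297–303 (1984)
8. Toint, Ph.L.: Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. IMA J. Numer. Anal. **8**, 231–252 (1988)
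9. Leconte, G., Orban, D.: Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151
10. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
11. Lapucci, M., Liuzzi, G., Lucidi, S., Pucci, D., Sciandrone, M.: A globally convergent gradient method with momentum. arXiv:2403.17613 (2024)
12. Josz, C., Lai, L., Li, X.: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331 (2023)
13. Wang, H., Fang, Y., Na, S.: TR-SSQP: a trust-region method for constrained stochastic optimization under heavy-tailed noise. arXiv:2609.30732 (2026)
14. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
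15. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. **40**, 837–842 (1934)
16. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
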